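# The Cost of Simulating External Memory in the Persistent Memory Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the persistent memory model of Blelloch, Gibbons, Gu, McGuffey and Shun, a processor loses its local memory with probability $f$ after each block transfer. They simulate any external memory program with memory size $M$ and block size $B$ at constant overhead, provided that $f$ is at most a small constant times $B/M$. We determine how small the overhead can be, and we prove that the condition on $f$ is necessary.

We consider one processor, independent faults, free local computation, and simulations that always end with the same memory contents as the program. Let $\mu=fM/B$, and give the simulator $KM$ words of local memory, with $K$ at least a suitable constant. For long programs, as $B$ and $M/B$ grow, the best worst-case overhead is $1+\Theta(1/K+\sqrt{\mu})$ when $\mu\le1$. It lies between $e^{\mu}$ and $O(\mu e^{\mu})$ when $\mu\ge1$. The term $1/K$ is the price of overwriting data in place, and it remains however rare faults become. The matching simulation replaces the write-ahead log by a short digest. The lower bounds hold for explicit programs and use no oracle, complexity assumption or indivisibility assumption.

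## 1 Introduction

The persistent memory (PM) model [5] adds faults to the external memory model [1]. A processor moves blocks of $B$ words between a small ephemeral memory and a large persistent memory, and pays for each transfer. With probability $f$ after each transfer, it loses the ephemeral memory and restarts.

Blelloch et al. [5, Section 3] simulate any $(M,B)$ external memory program in this model with constant expected overhead. They use $O(M)$ ephemeral memory and assume $f\le B/(cM)$ for a constant $c$. Their simulation saves the state every $M/B$ transfers. It also sends each write to a buffer before sending it to its destination. This avoids *write-after-read conflicts*, in which code overwrites data that it would need after a restart. They note that the resulting constant may be significant. We ask whether it can be brought close to one, and whether larger fault probabilities can be tolerated.

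Let $\mu=fM/B$, the expected number of faults in the time needed to load the program's memory. Let $\rho(\mu,K)$ be the best overhead that can be guaranteed with $KM$ words of ephemeral memory, for long programs and as $B$ and $M/B$ grow. Section 2 gives the exact definition. For $K$ at least a suitable constant, we prove

$$
\rho(\mu,K)=1+\Theta\!\left(\frac1K+\sqrt{\mu}\right)\quad(\mu\le1),
\qquad\qquad
e^{\mu}\le\rho(\mu,K)\le O(\mu e^{\mu})\quad(\mu\ge1).
$$

We begin with the upper bounds. The first shows that a general simulation need not write its data twice. It runs many rounds ahead, writes one digest of $O(M)$ words, and then overwrites the data in place. Whichever round a fault interrupts, the digest and the partly overwritten memory determine the correct result.

We then show that write-after-read conflicts have an unavoidable cost. For a program that permutes its data in place, every PM algorithm has overhead $1+\Omega(1/K)$, provided that $K$ is at most a small constant times $B$. This holds for every $f>0$. With $O(M)$ ephemeral memory, therefore, the overhead does not tend to one as $f$ tends to zero.

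Next we show that $B/M$ is the threshold for constant overhead. For a program that follows pointers through a large hash function, every PM algorithm has overhead

$$
\Omega\!\left(\min\left\{e^{\mu},\;B,\;\frac{M/B}{\log (M/B)}\right\}\right),
$$

whatever the size of its ephemeral memory. This requires words of at least $8\log_2(M/B)$ bits. When $M=B^2$, for example, raising $f$ by a logarithmic factor above the threshold takes the overhead from constant to $\Omega(\sqrt M/\log M)$. Finally, a short argument about Reed–Solomon syndromes supplies the term $\sqrt\mu$.

**Related Work.** Ben-David et al. [3] extend constant-overhead simulation to concurrent programs, and Cohen et al. [6] bound the number of persistent fences that durable objects need. Mohan et al. [16] conjecture that a crash-consistent file system cannot have low read, write and space amplification together. Sections 3 and 4 quantify a related tradeoff for programs, but do not settle that conjecture. We know of no earlier lower bound on the overhead of the simulations in [5].

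Square-root and exponential overheads are familiar from the analysis of checkpointing by Young [19] and Daly [7]; see [4] for a survey. That work treats the costs of saving and reloading the state as given, and optimizes when to save. Here an algorithm may compress or encode the state, or never load all of it.

Several of our tools are borrowed. The digest is a form of compression with side information [18], and it separates polynomials at one point as in Linial's coloring algorithm [14]. We also recall the use of a single parity buffer to protect in-place firmware updates. The lower bounds use the time windows of Hong and Kung [9] and encoding arguments from the cell-probe model [11, 17]. Section 5 adapts the lower bounds for polynomial evaluation of Miltersen [15] and Larsen [13]. Its hash function follows Alon et al. [2], and Lemma 5.1 uses the calculation behind the leftover hash lemma [12].

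**Local Computation.** As in [5], only transfers are charged. Our first simulation finds and decodes its digest by exhaustive search. It establishes the optimal number of transfers, and we do not claim that it is practical.

## 2 The Model

**The Machine.** A word has $w$ bits, where $w$ is a multiple of four, and a block has $b=Bw$ bits. Every address in either memory fits in a word. We write $m=M/B$ and $\mu=fm$, and take $m$ and $K$ to be positive integers. Every machine may use a fixed constant number of blocks beyond its stated memory, for registers and arithmetic.

A *transfer* reads or writes one block atomically. After each transfer a fault occurs independently with probability $f$, where $0<f\le1/2$. A fault erases the ephemeral memory and the registers, and restarting takes $O(1)$ transfers. The *total work* $T$ counts all transfers. A *capsule* is a stretch of code that is rerun from its beginning after a fault.

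**Implementations.** A *program* is a deterministic $(M,B)$ external memory program that operates on a region of the external memory. A PM algorithm *implements* it if, from any initial contents of the region, with probability one it halts and leaves the same final contents there as the program. The rest of the persistent memory is scratch space, initially zero. The *overhead* is the expected total work divided by the number $t$ of transfers made by the program.

For fixed $\mu$ and $K$, we define $\rho(\mu,K)$ as the infimum of all $\lambda$ with the following property. For all sufficiently large $B$ and $m$, with $f=\mu/m$, every program making at most $t$ transfers has an implementation with $KM$ words of ephemeral memory and expected total work at most $\lambda t+O(m)$. This must hold for every word size large enough to address the region and the scratch space. The hidden constant may depend on $\mu$, $K$ and $\lambda$.

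**General Algorithms.** Our lower bounds apply to a stronger machine. Its next action is an arbitrary function of its local state, the time, the earlier faults, and a random string that it always has access to. A fault resets the local state to a fixed value at no cost. Only Section 4 limits the size of the state.

An *environment* is a choice of the random string and the fault pattern. We discard the null set of random strings for which the algorithm is not correct with probability one on every input. We also discard the null set of environments in which some run fails to halt correctly. In a fixed environment, the run is a function of the input.

All lower bounds are for uniformly random inputs. We repeatedly use the following counting fact: fewer than a $2^{-k}$ fraction of the $s$-bit inputs can be recovered by a fixed decoder from descriptions shorter than $s-k$ bits.

## 3 Simulating External Memory

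The simulation in [5] saves the final state and the written values of each round. We show that one digest, of the same order of size, can stand in for this information in many rounds.

**Theorem 3.1.** *There is a constant $K_0$ such that, if $K\ge K_0$ and $\mu\le1$, every program making $t$ transfers has a deterministic implementation with $KM$ words of ephemeral memory and expected total work*

$$
\left(1+O\!\left(\frac1K+\sqrt\mu+\frac1B+\frac1m\right)\right)t+O(Km).
$$

*Proof.* Let $k=\min\{\lfloor K/K_0\rfloor,\lfloor1/\sqrt\mu\rfloor\}$. A *round* consists of $m$ transfers of the program, and an *epoch* consists of $k$ rounds. We pad the last epoch with dummy reads. The *trace* of an epoch lists the type and address of each transfer. Let $A$ be the set of addresses that the epoch writes, and let $R$ be their contents at its end.

*Normal operation.* A persistent header block records the current epoch and a mode. In mode *run*, the simulator executes the epoch with its writes held back in ephemeral memory, and it consults these writes when serving reads. It keeps every value read or written. It then saves the trace, the digest defined below, and the program's final state. States are saved alternately in two areas, so the starting state remains intact.

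The header now passes through modes *commit* $1,\dots,$ *commit* $k$. In mode commit $j$ the simulator performs the writes of round $j$ in place. Afterwards the header moves to mode run of the next epoch, whose starting state is already in ephemeral memory.

*The digest.* A *guess* for round $j$ consists of a program state and a value for each address written in that round. There are at most $2^{s}$ guesses for a round, where $s=(2m+O(1))b$.

To evaluate a guess, take the memory as it stands after round $j-1$ and install the guessed values. Then run the program from the guessed state through rounds $j+1,\dots,k$. Reject the guess if the run departs from the trace, or if it loops without a transfer, which a counter can detect. Otherwise its *outcome* is the resulting contents of $A$. The true state and values at the end of round $j$ have outcome $R$.

An evaluation follows the trace. Apart from the guess, it therefore needs only values written before round $j$ and the initial contents of blocks that the epoch reads before writing. The simulator holds all of these in mode run, so it can enumerate the outcomes for all rounds without any transfer.

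Regard an outcome, which has at most $kmb$ bits, as a polynomial of degree less than $k$ over $\mathrm{GF}(2^{s+2b})$. There are at most $k2^s$ outcomes. Each one other than $R$ agrees with $R$ at fewer than $k$ points. Since $k\le2^b$, there is a point $z$ at which none of them agrees with $R$. The digest is $(z,R(z))$, and it occupies $O(m)$ blocks. Exhaustive search finds it in $O(km)$ blocks of space, which is available if $K_0$ is large enough.

*Recovery.* After a fault the simulator reads the header. In mode run, it reloads the starting state and repeats the epoch.

In mode commit $j$, it reads the trace, the digest and every block named in the trace. The memory differs from its contents after round $j-1$ only at addresses written in round $j$. Every guess for round $j$ replaces those values, so these guesses have the same outcomes as before. The simulator searches for one whose outcome matches the digest. Such a guess exists, and its outcome must be $R$.

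The simulator then writes $R$ to scratch space and enters mode *copy*. In this mode it copies $R$ to $A$ and advances to the next epoch. The copy can safely be repeated after further faults.

*Cost.* An epoch without faults takes $L=km+O(m+km/B+k)$ transfers. It suffers a fault with probability at most $fL$. From any restart, $O(km)$ consecutive transfers without a fault finish the epoch and load the next state. Since $fkm\le1$ and $f\le1/2$, each such attempt succeeds with constant probability. The expected cost of an epoch is therefore

$$
L+fL\cdot O(km)=km\left(1+O\!\left(\frac1k+\frac1B+\frac1m+k\mu\right)\right).
$$

Substituting $k$ and summing over the epochs proves the theorem. ∎

When $\mu$ is large, a capsule that both loads and saves the state needs at least $e^{2\mu}$ attempts in expectation. Saving the state in slices halves this exponent.

**Theorem 3.2.** *If $\mu\ge1$, every program making $t$ transfers has a deterministic implementation with $O(M)$ words of ephemeral memory and expected total work $O\big(\mu(1-f)^{-m}(t+1/f)\big)$.*

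*Proof.* Use rounds of $g=\lceil1/f\rceil\le m$ transfers. The *record* of a round consists of its final state and its writes, with their addresses. Records alternate between two persistent areas. A record has $m+O(g)$ blocks, which we divide into $O(\mu)$ slices of $g$ blocks.

Each slice has its own capsule. The capsule loads the previous state, simulates the round with its writes held back, and saves that slice. When all slices are saved, a capsule of $O(g)$ transfers applies the writes. No capsule overwrites data that it reads.

A capsule of $C$ transfers takes at most $(1-f)^{-C}$ attempts in expectation, and an attempt has expected length at most $1/f$. For a slice, $C=m+O(g)$, so the expected cost is $O(g(1-f)^{-m})$. Summing over slices and rounds gives the bound. ∎

## 4 Write-after-Read Conflicts

This section shows that the term $1/K$ is necessary. We use a permutation that displaces a constant fraction of a tile's data by the time half of the tile has been overwritten, whichever half is chosen.

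Let $h$ be the largest even integer with $h^2\le m$, and put $q=h^2$. We take $m$ large enough that $q\ge m/2$ and that the algorithm's state has at most $2Kmb$ bits. Let $\pi_1,\dots,\pi_4$ be the permutations of $\mathbb Z_h^2$ that send $(x,y)$ to

$$
(x+2y,\,y),\qquad(x+2y+1,\,y),\qquad(x,\,y+2x),\qquad(x,\,y+2x+1).
$$

The 8-regular graph generated by these maps and their inverses has second eigenvalue at most $5\sqrt2$ (Gabber and Galil [8]; see [10, Theorem 8.2]). Hence at least $(8-5\sqrt2)q/4$ edges leave any set $S$ of $q/2$ vertices. A permutation and its inverse contribute equally many of these edges, so

$$
\big|\{(v,i):v\in S,\ \pi_i(v)\notin S\}\big|\ \ge\ q/10. \tag{1}
$$

**The Program.** The input of $\mathrm{Mix}$ consists of $n$ tiles, each with $q$ blocks indexed by $\mathbb Z_h^2$. Each block has four *pieces* of $b/4$ bits. Within each tile, piece $i$ of block $v$ must move to position $i$ of block $\pi_i(v)$. We call these blocks the piece's *source* and *destination*. The program reads each tile, permutes it and writes it back, so $t=2nq$.

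Fix an implementation and an environment. We first note that the persistent memory can never lose information.

**Lemma 4.1.** *If the runs on two inputs both make a $\tau$-th transfer, and leave the same persistent memory after it, then the inputs are equal.*

*Proof.* Keep the random string and the earlier faults, and let a fault follow transfer $\tau$. This finite fault pattern has positive probability. From then on the two runs are identical, and with probability one over the later faults both halt correctly. The outputs are therefore equal, and $\mathrm{Mix}$ is a bijection. ∎

In particular, the first access to an input block is a read. If it were a write, changing that block of the input would contradict the lemma.

Call an input *full* if $\mathrm{Mix}$ changes every block. Each block receives a piece from some other block, and $nq\le2^w$. Thus at most a $2^{w-b/4}$ fraction of the inputs are not full.

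On a full input, every block of every tile has a first read, which returns its input value, and a later last write, which stores its output value. We call these $t$ transfers *essential*, and the other $X=T-t$ transfers *extra*.

Divide the run into *windows* of $L=10^4Km$ consecutive transfers, and let $X_I$ count the extra transfers in window $I$. We need two more definitions.

- A piece is *local* if the first read of its source and the last write of its destination lie in the same window.
- A piece is *exposed* at a time $\tau\in I$ if its source is first read in $I$ and last written by time $\tau$, while its destination is last written after $\tau$.

**Lemma 4.2.** *There is an absolute constant $\beta$ such that, apart from at most a quarter of all inputs, every full input with $X\le t$ satisfies the following for every window $I$.*

*(a) At most $4X_I+8Km+\beta L/B$ nonlocal pieces have their destination last written in $I$.*

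*(b) At most $4X_I+\beta L/B$ pieces are exposed at any time $\tau\in I$.*

*Proof.* Suppose that (a) or (b) fails, and let $Y$ be the set of pieces that it counts. In both cases $|Y|\le4L$. We describe the input by the following data:

1. the case that fails, the window $I$, the time $\tau$ if relevant, and the positions of the pieces in $Y$;
2. the type and address of each transfer in $I$, and whether it is essential;
3. the values of all pieces outside $Y$;
4. the blocks moved by the extra transfers in $I$;
5. in case (a) only, the local state at the start of $I$.

Since $T\le2t\le2^{w+2}$, the first two items take $O(Lw)$ bits.

In case (a), no piece of $Y$ has its source first read in $I$. The decoder therefore knows the value returned by every read in $I$, and can run the window from the given state. The essential writes reveal the pieces in $Y$.

In case (b), no source of a piece in $Y$ is accessed before $I$. The decoder can thus run the algorithm up to the start of $I$, and obtain the entire persistent memory except for those sources. It then applies the writes in $I$ up to time $\tau$. The extra writes are given. An essential write up to time $\tau$ stores an output block that contains no piece of $Y$, so its value is known too. These writes overwrite every source of a piece in $Y$. The decoder now has the exact memory after transfer $\tau$, which determines the input by Lemma 4.1.

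The description omits $|Y|b/4$ bits of the input. It adds $X_Ib+O(Lw)$ bits, and a further $2Kmb$ bits in case (a). The net saving is at least $\beta Lw/4-O(Lw)$, which exceeds two bits when $\beta$ is large enough. ∎

Part (a) forces most pieces to be local. Expansion then forces many of them to be exposed, and part (b) charges for this.

**Theorem 4.3.** *There is a constant $c>0$ such that the following holds for every $f>0$. If $m\ge1/c$, $K\le cB$ and $n\ge K/c$, then every implementation of $\mathrm{Mix}$ with $KM$ words of ephemeral memory has expected total work at least $(1+c/K)\,t$.*

*Proof.* Fix an environment, and consider a full input that is not among the exceptions of Lemma 4.2. We show that $X\ge c't/K$ for an absolute constant $c'>0$. We may assume $X\le t/1000$.

For small $c$ we have $t\ge L$, so there are at most $3t/L$ windows. By part (a), the number of nonlocal pieces is at most

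$$
4X+\frac{3t}{L}\left(8Km+\frac{\beta L}{B}\right)\le\left(0.004+0.0024+\frac{3\beta}{B}\right)t\le\frac{t}{80}=\frac{nq}{40}.
$$

At least $n/2$ tiles therefore have at most $q/20$ nonlocal pieces.

Take such a tile. Let $\tau$ be the time of its $(q/2)$-th essential write, and let $I$ be the window containing $\tau$. Let $S$ be the set of its blocks that are last written by time $\tau$. By (1), at least $q/20$ local pieces have their source in $S$ and their destination outside $S$.

For each of these pieces, the source is first read before $\tau$ and the destination is last written after $\tau$. The two transfers share a window, which must be $I$. All these pieces are therefore exposed at $\tau$. Part (b) gives

$$
4X_I\ \ge\ q/20-\beta L/B\ \ge\ q/40,
$$

where the last step uses $K\le cB$.

The window $I$ also contains at least $q/80$ first reads from this tile. One window can thus arise from at most $80L/q$ tiles. Summing over the distinct windows that arise,

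$$
X\ \ge\ \frac n2\cdot\frac{q}{80L}\cdot\frac{q}{160}\ \ge\ \frac{c't}{K}.
$$

This holds for at least half of the inputs, and $T\ge t$ holds for every full input. The average of $T$ is therefore at least $\big(1+c'/(2K)-2^{w-b/4}\big)t$. Since $B\ge K/c$, this is at least $(1+c/K)t$ for small $c$. Averaging over environments completes the proof. ∎

The proof does not require any fault to occur. The algorithm pays this cost in order to be ready for one.

## 5 Frequent Faults

We now show that the overhead grows exponentially in $\mu$. The hard program cannot advance quickly unless the processor has made nearly $m$ transfers since its last fault.

**The Program.** Let $N=2^{w/2}$ and $\mathbb F=\mathrm{GF}(2^{b/2})$. The input of $\mathrm{Chase}$ consists of a *key* and $n$ tables of $N$ blocks each. The key is a polynomial $p$ over $\mathbb F$ of degree less than $2m$, and it occupies $m$ blocks. Viewing a block as a pair $x=(y,z)\in\mathbb F^2$, define

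$$
H_p(x)=\text{the first } w/2 \text{ bits of } y\cdot p(z).
$$

Let $x_1$ be entry $0$ of table $1$, and let $x_{i+1}$ be entry $H_p(x_i)$ of table $i+1$. The program loads the key, follows this path, and writes $x_n$ to an output block. Thus $t=m+n+1$.

Throughout this section we assume that $n$ and an integer parameter $r$ satisfy

$$
m\le n\le2^{w/8},\qquad 8\le r\le\min\{B/4,\ m-4\}. \tag{2}
$$

A nonzero key has fewer than $2m$ roots, and $y\cdot p(z)$ is uniform when $p(z)\ne0$. So for $p\ne0$ and every index $a$,

$$
\Pr_x[H_p(x)=a]\ \le\ 1/N+2m\,2^{-b/2}\ \le\ 2/N. \tag{3}
$$

Put $\delta=2^{-(r+1)w}$. The first lemma says that few keys can be predictable on the same set of blocks.

**Lemma 5.1.** *Let $Q$ contain at least a $\delta$ fraction of all block values, and let $\Lambda$ be a set of at most $r$ indices. At most $2^b$ keys $p$ satisfy $\Pr_{x\in Q}[H_p(x)\in\Lambda]\ge1/r$.*

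*Proof.* Suppose that there are $k\ge1$ such keys. Let $D_x$ be the distribution of $H_p(x)$ for a random one of them, and let $U$ be the uniform distribution on indices. Since $H_p$ is linear in $p$, applying (3) to the difference of two keys bounds the collision probability and gives

$$
\mathbb E_x\|D_x-U\|_2^2\ \le\ 1/k+2m\,2^{-b/2}.
$$

On the other hand, the average of $D_x(\Lambda)-U(\Lambda)$ over $x\in Q$ is at least $1/r-r/N\ge1/(2r)$. By Cauchy–Schwarz,

$$
\mathbb E_x\|D_x-U\|_2^2\ \ge\ \frac{\delta}{4r^3}\ \ge\ 2^{-(r+2)w}.
$$

By (2), $2m\,2^{-b/2}\le2^{1+w-2rw}\le2^{-(r+2)w-1}$. Hence $k\le2^{(r+2)w+1}\le2^b$. ∎

Fix an implementation, and put $m_0=m-r-4$ and $T_0=rn$. A transfer is *young* if at most $m_0$ transfers precede it since the last fault or the start of the run. Otherwise it is *old*.

Let $\tau_i$ be the first time at which the location of $x_i$ is accessed, with $\tau_i=\infty$ if there is none. We call $i<n$ a *shortcut* if $\tau_i\le T_0$, transfer $\tau_i$ is young, and $\tau_i<\tau_{i+1}<\tau_i+r$.

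**Lemma 5.2.** *Fix an environment. For all but a $2^{-b}$ fraction of the keys, each $i$ is a shortcut with probability at most $2/r$ over the tables.*

*Proof.* In this proof we regard a halted algorithm as repeatedly reading the first block of the key. A *scenario* consists of a time $\tau\le T_0$ at which a transfer would be young, a list of $m_0$ blocks, and a sequence of $r$ addresses with contents. The number of scenarios is at most

$$
T_0\,2^{m_0b}\,2^{r(b+w)}\le2^{(m_0+r+2)b}.
$$

A scenario defines a set $Q$ of block values, without reference to the key. Start the algorithm at the last restart before time $\tau$, or at the beginning if there is none, and answer its reads from the list. This gives a state just before transfer $\tau$. Place a value $x$ at the first address of the sequence, and the given contents at the other addresses. Put $x$ in $Q$ if the next $r$ transfers access exactly the given sequence of addresses. Let $\Lambda$ be the set of indices, within their tables, of the table entries in the sequence.

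Call a key *bad* if, for some scenario whose set $Q$ has density at least $\delta$, it maps at least a $1/r$ fraction of $Q$ into $\Lambda$. By Lemma 5.1, at most $2^{(m_0+r+3)b}=2^{(m-1)b}$ of the $2^{mb}$ keys are bad.

Fix a key that is not bad. The location of $x_i$ depends only on the key and the earlier tables. Condition on the whole input except the value at this location. Then $x_i$ is uniform, while $\tau_i$ and the run before $\tau_i$ are fixed. We may assume that $\tau_i\le T_0$ and that this transfer is young.

Group the values of $x_i$ by the sequence of $r$ addresses accessed from time $\tau_i$ on. Each group is the set $Q$ of a scenario: use the actual reads since the last fault, padded to length $m_0$, and the contents of the addresses just before $\tau_i$.

There are at most $2^{rw}$ groups, so those of density less than $\delta$ have total density at most $2^{-w}\le1/r$. In any other group, a shortcut requires $H_p(x_i)\in\Lambda$. This holds for less than a $1/r$ fraction of the group. ∎

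Almost every step of the path must therefore begin with an old transfer or take at least $r$ transfers.

**Theorem 5.3.** *Under (2), every implementation of $\mathrm{Chase}$, with any amount of ephemeral memory, has expected total work at least*

$$
\frac{(1-6/r)\,n}{(1-f)^{m-r-4}+1/r}.
$$

*Proof.* Say that a run *jumps* if $\tau_{i+1}\le T_0$ and $\tau_{i+1}<\tau_i$ for some $i$. Condition as in Lemma 5.2. The transfers before time $\min\{\tau_i,T_0+1\}$ do not depend on $x_i$. For a nonzero key, (3) and a union bound over $i$ show that a jump has probability at most $2nT_0/N\le2/r$. The key is bad or zero with probability at most $2^{-b}+2^{-mb}\le1/r$.

Let $T'=\min\{T,T_0\}$. Let $V$ be the number of old transfers among the first $T'$, and let $Y$ be the number of shortcuts. We claim that a run without jumps satisfies

$$
V+Y+T'/r\ \ge\ n-1.
$$

This is immediate if $T'=T_0$. Otherwise the algorithm halts before time $T_0$. It must have accessed the location of $x_n$, since changing that value changes the output. As there is no jump, $\tau_1<\dots<\tau_n\le T'$. For each $i<n$, either transfer $\tau_i$ is old, or $i$ is a shortcut, or $\tau_{i+1}-\tau_i\ge r$. This proves the claim.

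Take expectations over the runs that have no jump and whose key is neither bad nor zero. By Lemma 5.2,

$$
\mathbb E[V]+\mathbb E[T']/r\ \ge\ (1-3/r)(n-1)-2n/r\ \ge\ (1-6/r)\,n.
$$

If transfer $\tau\le T'$ is old, then $T'\ge\tau-m_0$ and no fault follows any of the transfers $\tau-m_0,\dots,\tau-1$. The first event is determined before these faults are drawn. Summing over $\tau$ gives $\mathbb E[V]\le(1-f)^{m_0}\,\mathbb E[T']$. The theorem follows because $T\ge T'$. ∎

**Corollary 5.4.** *Let $m\le n\le2^{w/8}$, with $B$ and $m$ sufficiently large. Every implementation of $\mathrm{Chase}$ has overhead $\Omega(\min\{e^\mu,B,m/\log m\})$. If $\mu$ is fixed and $B$, $m$ and $n/m$ tend to infinity, the overhead is at least $e^\mu-o(1)$.*

*Proof.* Take $r=\lfloor\min\{B/4,\,m/\ln m\}\rfloor$. Then $(1-f)^{m-r-4}\le e^{-\mu(1-2/\ln m)}$. The right side is at most $e^2\max\{e^{-\mu},1/m\}$, and it tends to $e^{-\mu}$ when $\mu$ is fixed. Now apply Theorem 5.3 with $t=m+n+1$. ∎

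The program $\mathrm{Chase}$ also has $O(t)$ misses in an ideal cache, which can keep the key resident. The condition $f=O(B/M)$ is thus necessary for both the external memory simulation and the ideal cache simulation of [5].

## 6 Rare Faults

It remains to account for the term $\sqrt\mu$. The program $\mathrm{Syndrome}$ scans $n\ge m$ blocks $x_1,\dots,x_n\in\mathrm{GF}(2^b)$. It outputs the $m$ sums $\sum_i x_i\alpha_i^{\,j}$ for $0\le j<m$, where $\alpha_i$ is the field element whose bits represent $i$. It makes $t=n+m$ transfers. Since Vandermonde matrices are invertible, the output and any $n-m$ input blocks determine the remaining $m$.

**Theorem 6.1.** *Suppose that $u=\lfloor m(1-2/B)\rfloor-2$ is positive. Every implementation of $\mathrm{Syndrome}$, with any amount of ephemeral memory, has expected total work at least $(1+\sqrt{2fu}-4\mu)\,n-m$.*

*Proof.* Every input block must be read, and we call its first read *fresh*. Cut the run into *segments*, ending a segment when a fault occurs or when it contains $u$ writes.

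Fix an environment. We claim that the following holds on all but a $2^{-b}$ fraction of the inputs: in each segment that ends with a fault, fewer than $m$ of the freshly read blocks are never read after that segment.

If this fails, choose a set $J$ of $m$ such blocks. Describe the input by the set $J$, the other $n-m$ blocks, and the writes made between the first read in $J$ and the fault. A decoder runs the algorithm until that read, applies the writes, and resumes after the next fault. It never reads a block of $J$ again, so it obtains the output and solves for the missing blocks. The number of descriptions is at most

$$
2^{mw}\cdot2^{(n-m)b}\cdot2^{u(b+w)+1}\le2^{(n-1)b},
$$

which proves the claim.

We may assume $\mathbb E[T]\le2n$, since the stated bound is smaller than $2n$. The expected number of faults is then at most $2fn$. Let $G$ be the number of segments, and put $\gamma=\mathbb E[G]$. Every segment but the last ends with a fault or has $u$ writes. The expected number of writes is therefore at least $u(\gamma-1-2fn)$.

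Let $Z_\tau$ count the fresh reads in the current segment up to and including transfer $\tau$. If the segments have $n_1,\dots,n_G$ fresh reads, then

$$
\sum_{\tau\le T}Z_\tau\ \ge\ \sum_j n_j^2/2\ \ge\ n^2/(2G).
$$

The fault after transfer $\tau$ is independent of the run up to that transfer. By Jensen's inequality, the segments that end with faults contain at least $fn^2/(2\gamma)$ fresh reads in expectation. By the claim, the expected number of reads that are not fresh is at least $fn^2/(2\gamma)-2fnm-n2^{-b}$.

Adding the fresh reads, the other reads and the writes gives

$$
\mathbb E[T]\ \ge\ n+u\gamma+\frac{fn^2}{2\gamma}-4\mu n-m\ \ge\ (1+\sqrt{2fu}-4\mu)\,n-m.\qquad∎
$$

As $B$ and $m$ grow, the term $\sqrt{2fu}$ tends to $\sqrt{2\mu}$, which is Young's first-order cost for periodic checkpointing [19]. We can now combine the bounds.

**Theorem 6.2.** *For every $K$ above an absolute constant, $\rho(\mu,K)=1+\Theta(1/K+\sqrt\mu)$ when $0<\mu\le1$, and $e^\mu\le\rho(\mu,K)\le O(\mu e^\mu)$ when $\mu\ge1$. The hidden constants are absolute.*

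*Proof.* The upper bounds follow from Theorems 3.1 and 3.2, since $(1-\mu/m)^{-m}\to e^\mu$.

For the lower bounds, let $B$, $m$ and $n/m$ grow, with $w$ large enough for each program. Theorem 4.3 gives $\rho\ge1+c/K$. Corollary 5.4 gives $\rho\ge e^\mu\ge1+\mu$. Theorem 6.1 gives $\rho\ge1+\sqrt{2\mu}-4\mu$. Averaging the last two bounds with weights $4/5$ and $1/5$ yields $\rho\ge1+\sqrt{2\mu}/5$. ∎

## 7 Conclusion

For one processor with large blocks and free local computation, the external memory simulation of Blelloch et al. tolerates the largest possible fault probability, up to a constant factor. Below that threshold its overhead can be reduced to $1+\Theta(1/K+\sqrt{fM/B})$ and no further. Writing every block twice is avoidable, but the cost of write-after-read conflicts falls only in inverse proportion to the ephemeral memory.

Our bounds for frequent faults differ by a factor of $O(\mu)$. We also leave open the optimal overhead for constant block size, and whether the bound of Theorem 3.1 can be reached with polynomial local computation.
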